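\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bE}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cO}{\mathcal O}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Dm}{\Delta_{\mathsf m}}
\newcommand{\Ds}{\Delta_{\mathsf s}}
\newcommand{\hist}{\mathsf{hist}}
\newcommand{\block}{\mathsf{block}}

\title{\bf Optimal Global Sequential Testing\\ for Any Number of Bounded Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An auditor who monitors $k$ independent streams of bounded data wants to raise an
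alarm quickly if any stream has a nonzero mean. Bharti, Pal and Sulam gave a balanced
test whose expected stopping time is at most of the order of the better of a Bonferroni
bound and a product bound. We determine the optimal expected stopping time, including
its leading constant as the level $\alpha$ tends to zero, uniformly over $k$ and over
all mean vectors. The benchmark is an oracle who knows the means up to their order and
signs. One test with no such knowledge matches the oracle up to a factor $1+o(1)$ and
one extra round, once an iterated logarithm is added to $\ln(1/\alpha)$. We prove that
this addition is necessary. Our bound is never of larger order than the balanced bound,
and it can be smaller by a power of $k$. For streams of small variance we also find the
minimax rate up to the iterated logarithm. It contains a term that rescaling the means
by the standard deviation does not predict.
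\end{abstract}

\tableofcontents

\section{Introduction}

A deployed machine learning system usually serves many populations, and it can fail on
some while working on the rest. A diagnostic model used in a thousand clinics, for
example, produces a thousand streams of prediction errors. An auditor who watches these
streams is testing
\[
H_0^{\mathrm{global}}:\ \text{the model is unbiased at every clinic.}
\]
The audit has no planned end, so the probability of ever raising a false alarm must be at
most $\alpha$. Subject to this, a true alarm should come as early as possible.

Bharti, Pal and Sulam \cite{BPS} study tests that build one wealth process per stream and
then merge these processes. Averaging works well when one stream is biased, and
multiplying works well when all are. Their balanced test inherits both guarantees. This
leaves open how quickly the best test can stop. The question matters most when $k$ is
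large and many streams are slightly biased. The balanced guarantee then waits until
individual streams are informative, although the streams may be jointly informative much
earlier.

We answer this question for every mean vector. The answer is the time at which an
explicit one-dimensional relative entropy, multiplied by $k$, reaches $\ln(1/\alpha)$.
To first order, this is the expected stopping time of an oracle who knows the means up to
order and signs (Theorem~\ref{thm:oracle}). Our main result is that a single test, based
on the histogram of the $k$ stream sums, attains this time with the same leading constant
and an iterated-logarithm correction (Theorem~\ref{thm:main}). The bounds are
non-asymptotic, and their relative errors do not grow with $k$. The correction cannot be
removed (Theorem~\ref{thm:lil}). Finally, we treat the case of rare errors, where the
biased streams have small variance. A blocked version of the test adapts to this case,
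and a lower bound shows that null streams of unknown shape can hide rare errors for a
polynomially longer time than their variance suggests (Theorem~\ref{thm:block}).

\section{Problem Formulation}

We use the model of \cite{BPS}. In round $t\ge1$ we observe $Z_{i,t}\in[-1,1]$ for each
$i\in[k]$. Stream $i$ is i.i.d.\ with unknown law $P_i$ and mean $\Delta_i$. The streams
are independent, as the product and balanced tests of \cite{BPS} also require. With
$\Delta=(\Delta_1,\dots,\Delta_k)$, the hypotheses are
\[
H_0^{\mathrm{global}}:\Delta=0
\qquad\text{and}\qquad
H_1^{\mathrm{global}}:\Delta\ne0 .
\]
Let $\cP(\Delta)$ be the set of laws $P=P_1\times\dots\times P_k$ whose mean vector is
obtained from $\Delta$ by permuting coordinates and changing signs. Our benchmark is
\[
\OPT(\Delta,\alpha)=\inf_{\tau}\ \sup_{P\in\cP(\Delta)}\bE_P[\tau],
\]
where $\tau$ ranges over the stopping times of all level-$\alpha$ sequential tests,
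including randomized ones. The test in the infimum may depend on $\Delta$. It therefore
knows how many streams are biased and the size of every bias.

\paragraph{Additional Notation.}
Throughout, $\alpha\in(0,1/2]$ and $L=\ln(1/\alpha)$. The sorted absolute means are
$\Delta_{(1)}\ge\dots\ge\Delta_{(k)}$, and we write $\Dm=\Delta_{(1)}$ and
$\Ds=\sum_i\Delta_i^2$. A \emph{sign} is a $\{-1,1\}$-valued random variable. We write
$P_0$ and $\bE_0$ for the law of independent fair signs and its expectation, and $\kl(x)$
for the relative entropy of a sign with mean $x$ from a fair sign. The letters $c,C$
denote positive universal constants that may change from line to line. The constants in
$\cO(\cdot)$ and $\asymp$ are also universal.

\subsection{Related Work}

\paragraph{Multi-stream sequential testing.}
The closest work is \cite{BPS}, which builds on the Bonferroni audit of Chugg et
al.~\cite{Chugg} and the merging rules of Vovk and Wang \cite{VW}. Dubey and Huo \cite{DH}
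mix products of likelihood ratios over subsets of streams. They obtain first-order optimal
delays for a fixed number of streams with common, known null and alternative laws.
Sandoval, Waudby-Smith and Jordan \cite{SWJ} study the different problem in which one
stream is sampled per round. Here the laws are unknown, the means are arbitrary, and $k$
may grow at any rate as $\alpha\to0$.

\paragraph{Optimal stopping times.}
Sharp expected rejection times for a single bounded stream are studied in
\cite{WSJ,ARR,Orabona}. The need for an iterated logarithm at small effect sizes goes back
to Farrell \cite{Farrell}, and our proof of Theorem~\ref{thm:lil} uses the classical device
of dividing the level among time scales. These results do not include the cost of not
knowing which streams are biased, which is often the leading term when $k$ is large.

\paragraph{Sparse detection.}
For Gaussian data and a fixed sample size, see Ingster \cite{Ingster}, Donoho and Jin
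\cite{DJ}, and Collier, Comminges and Tsybakov \cite{CCT}. P\'erez-Ortiz and Castro
\cite{PC} give anytime-valid tests for sparse Gaussian anomalies with a common effect size,
and Chan \cite{Chan} gives optimal delays for sparse Gaussian change detection. The form of
the rate in Proposition~\ref{prop:rate} is familiar from this literature. In particular,
Liu, Gao and Samworth \cite{LGS} found a similar interaction between dimension and an
iterated logarithm in offline change-point testing.

\paragraph{Tools.}
Our statistic is the multinomial likelihood ratio studied by Hoeffding \cite{Hoeffding},
and we calibrate it with an inequality of R.~Agrawal \cite{Agrawal}. The comparison of
permutation mixtures with i.i.d.\ mixtures is developed by Han and Niles-Weed \cite{HNW}
and Liang and Han \cite{LH}. Lemma~\ref{lem:perm} is a comparison of this kind, proved
here by monotonicity. We also adapt the comparison of flipping and erasure channels from
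information combining \cite{SSZ}, and the argument of Borel's growth lemma \cite{Borel}.

\section{A Primer in Sequential Testing}

A sequential test $\phi$ rejects at a stopping time $\tau\in\{1,2,\dots,\infty\}$. It has
level $\alpha$ if $P(\tau<\infty)\le\alpha$ for every null law $P$. An \emph{e-value} is a
nonnegative statistic whose mean is at most one under every null law. A \emph{wealth
process}, or e-process, is a nonnegative adapted process $(W_t)$ that is an e-value at
every bounded stopping time. Rejecting once $W_t\ge1/\alpha$ gives a level-$\alpha$ test.

\subsection{Rounding a Stream to Signs}\label{sec:round}

Given the data, draw independent signs $X_{i,t}$ with conditional means $Z_{i,t}$.
Unconditionally, these signs are independent with means $\Delta_i$. Thus the rounded data
have law $P_0$ under every null. Rounding also shows that sign-valued streams are the
hardest members of $\cP(\Delta)$.

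\subsection{The Balanced Test for the Global Null}

The result that we improve is the following. We display the additive constant that is
implicit in it.

\begin{proposition}[Bharti, Pal and Sulam \cite{BPS}]\label{prop:bps}
The balanced test has level $\alpha$, and for $\Delta\neq0$ it satisfies
$\bE[\tau]=\cO(1+\min\{T^{\mathsf{bonf}},T^{\mathsf{prod}}\})$, where
\[
T^{\mathsf{bonf}}=\frac1{\Dm^2}\ln\frac{k}{\alpha\Dm^2},\qquad
T^{\mathsf{prod}}=\frac{L}{\Ds}+\frac{k}{\Ds}\ln\frac{k}{\Ds}
+\frac{k}{\Ds^2}\ln\frac{k}{\Ds^2}.
\]
\end{proposition}

Since $\Ds\le k\Dm^2$, this bound is at least of order $\Dm^{-2}\ln(1/\Dm)$, however many
streams are biased. The optimal time can be far below $\Dm^{-2}$.

\section{Optimal Global Tests via Histograms}

\subsection{The Oracle Stopping Time}

Choose $\Theta$ uniformly from the $2k$ numbers $\pm\Delta_1,\dots,\pm\Delta_k$, and then
draw i.i.d.\ signs with mean $\Theta$. Let $Q_{\Delta,t}$ be the law of the first $t$ of
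them. Define the \emph{pooled information}
\[
J_\Delta(t)=k\,\KL(Q_{\Delta,t}\,\|\,P_0),
\]
and extend it to real $t\ge0$ by linear interpolation. The relative entropy is that of a
binomial mixture from $\mathrm{Bin}(t,1/2)$, so it is a sum of $t+1$ terms. The function
$J_\Delta$ is convex (Lemma~\ref{lem:var}), and $J_\Delta(0)=J_\Delta(1)=0<J_\Delta(2)$ when
$\Delta\ne0$. For $u>0$ we can therefore define $T_\Delta(u)>1$ by
\[
J_\Delta\bigl(T_\Delta(u)\bigr)=u .
\]
The function $T_\Delta$ is increasing, and convexity of $J_\Delta$ gives
\begin{equation}\label{eq:conc}
T_\Delta(au)\le a\,T_\Delta(u)\qquad(a\ge1).
\end{equation}

\begin{theorem}[Stopping time of the oracle]\label{thm:oracle}
For all $k$, all $\Delta\ne0$ and all $\alpha\le1/2$,
\[
\frac{T_\Delta(L)}{1+CL^{-1/4}}\ \le\ \OPT(\Delta,\alpha)\ \le\
\bigl(1+CL^{-1/10}\bigr)T_\Delta(L)+1 .
\]
\end{theorem}

The order of $T_\Delta$ has a closed form.

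\begin{proposition}[Order of $T_\Delta$]\label{prop:rate}
For all $k$, $\Delta\ne0$ and $u\ge1/2$,
\[
T_\Delta(u)\asymp1+U_\Delta(u),\qquad\text{where}\quad
U_\Delta(u)=\min_{r\in[k]}
\frac{u+r\ln\bigl(1+\sqrt{ku}/r\bigr)}{\Delta_{(1)}^2+\dots+\Delta_{(r)}^2}.
\]
\end{proposition}

The proofs are in Appendices~\ref{app:oracle} and~\ref{app:rate}.

\subsection{Histogram Wealth Process}

Fix a window of rounds $(s,s+n]$ and an integer resolution $m\ge1$. Using the rounded data
of Section~\ref{sec:round}, let $R_i=|X_{i,s+1}+\dots+X_{i,s+n}|$. Place stream $i$ in bin
\[
\min\bigl\{\lfloor mR_i/\sqrt n\rfloor,\ m^4\bigr\}.
\]
Let $N_b$ be the number of streams in bin $b$, and let $q_b$ be the probability of that bin
under $P_0$. Put
\begin{equation}\label{eq:evalue}
\mathsf G_{s,n,m}=\sum_{b:\,N_b>0}N_b\ln\frac{N_b}{kq_b},\qquad
E_{s,n,m}=m^{-m^4}\,\bE\Bigl[e^{(1-1/m)\mathsf G_{s,n,m}}\Bigm|Z\Bigr].
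\end{equation}
The conditional expectation averages out the rounding. Hence $E_{s,n,m}$ is a deterministic
function of the data in the window. It is an e-value by Lemma~\ref{lem:known}(a).

We combine these e-values with the weights $\omega(j)=1/(2j(1+\ln j)^2)$, $j\ge1$, whose sum
is at most one. Write $n=a_n2^{e_n-1}$ with $a_n$ odd. Use the starting times $s_1=0$ and
$s_j=2^j$ for $j\ge2$. The histogram wealth process is
\[
W^\hist_t=\sum_{j,n\ge1:\ s_j+n\le t}\ \sum_{m=1}^{kn}
\omega(j)\,\omega(e_n)\,\omega(a_n)\,\omega(m)\,E_{s_j,n,m},
\]
and $\phi^\hist$ rejects once $W_t^\hist\ge1/\alpha$. The process depends on neither
$\Delta$ nor $\alpha$. Its guarantee involves
\[
\Lambda=\Lambda_\Delta=\ln(1/\alpha)+\ln\ln\bigl(T_\Delta(L)+16\bigr).
\]

\begin{theorem}[Stopping time of $\phi^\hist$]\label{thm:main}
The test $\phi^\hist$ has level $\alpha$. For all $k$, all $\Delta\ne0$ and all
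$P\in\cP(\Delta)$,
\begin{equation}\label{eq:main}
\bE_P[\tau]\le\bigl(1+C\Lambda^{-1/10}\bigr)\,T_\Delta(\Lambda)+1 .
\end{equation}
Consequently,
\begin{equation}\label{eq:cons}
\bE_P[\tau]\le\bigl(1+CL^{-1/10}\bigr)\frac{\Lambda}{L}\,\OPT(\Delta,\alpha)+1
\qquad\text{and}\qquad
\bE_P[\tau]\le C\bigl(1+U_\Delta(\Lambda)\bigr).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. We describe what the bounds say in several regimes.

\paragraph{Small $\alpha$.}
Let $\alpha\to0$ while $k$ and $\Delta$ vary in any way such that
$\ln\ln(\OPT+16)=o(L)$. Then $\bE_P[\tau]\le(1+o(1))\OPT+1$. For fixed $k$ and $\Delta$ the
value is asymptotic to $L/\sum_i\kl(\Delta_i)$. Indeed, at integer $t$ the difference
$t\sum_i\kl(\Delta_i)-J_\Delta(t)$ is $k$ times the mutual information between $\Theta$ and
the signs, so it lies in $[0,k\ln(2k)]$.

\paragraph{Sparse alternatives.}
The choice $r=1$ in $U_\Delta$ gives $\bE_P[\tau]=\cO((\Lambda+\ln k)/\Dm^2)$. The same
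choice shows that $\Lambda=\cO(\ln(k/\alpha)+\ln\ln(16/\Dm))$. Our bound is thus
$\cO(T^{\mathsf{bonf}})$, with $\ln(1/\Dm)$ replaced by an iterated logarithm.

\paragraph{Dense alternatives.}
The choice $r=k$ gives $\bE_P[\tau]=\cO(1+(\Lambda+\sqrt{k\Lambda})/\Ds)$ and
$\Lambda=\cO(L+\ln(k/\Ds))$. Our bound is thus also $\cO(1+T^{\mathsf{prod}})$, so its order
never exceeds that of Proposition~\ref{prop:bps}. Table~\ref{tab} shows that the gain can be
a power of $k$.

\begin{table}[ht]
\centering
\caption{Orders of the bounds when $\alpha$ is fixed, $\gamma$ streams have mean
$\pm k^{-1/2}$, and the others have mean zero.}\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
& $\gamma=1$ & $\gamma=k^{3/4}$ & $\gamma=k$\\
\midrule
Balanced (Proposition~\ref{prop:bps}) & $k\ln k$ & $k\ln k$ & $k\ln k$\\
Histogram (Theorem~\ref{thm:main}) & $k\ln k$ & $k^{3/4}\sqrt{\ln\ln k}$ & $\sqrt{k\ln\ln k}$\\
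\midrule
Oracle (Theorem~\ref{thm:oracle}) & $k\ln k$ & $k^{3/4}$ & $\sqrt k$\\
\bottomrule
\end{tabular}
\end{table}

If we round the data once and omit the conditional expectation in \eqref{eq:evalue}, the
same proof applies. The resulting randomized test needs a number of operations polynomial
in $k$ and $t$. Also, averaging $W^\hist$ with any other wealth process at worst replaces
$\alpha$ by $\alpha/2$. This raises $\Lambda$ by at most a constant, so by \eqref{eq:conc} it
only changes the constant $C$ in \eqref{eq:main}.

\subsection{The Price of Adaptation}

The oracle knows roughly when to look at the data, and a single test does not. The next
result shows that $\Lambda$ measures this cost correctly along every direction $\Delta$.

\begin{theorem}[The iterated logarithm is necessary]\label{thm:lil}
Let $N\ge2$ be an integer, let $u=\ln(N/\alpha)$, and let $\Delta\ne0$ satisfy
$T_\Delta(u)\le e^N$. For every level-$\alpha$ test there are $\rho\in(0,1]$ and
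$P\in\cP(\rho\Delta)$ such that
\[
\bE_P[\tau]\ge\bigl(1-\alpha-Cu^{-1/4}\bigr)\,
T_{\rho\Delta}\bigl(\max\{u,\Lambda_{\rho\Delta}\}\bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lil}. By \eqref{eq:conc}, the hypothesis holds for all
large $N$. So no test improves \eqref{eq:main} throughout a ray by a factor smaller than
$1-\alpha-o(1)$.

\subsection{A Blocked Test for Rare Errors}

The benchmark $\OPT$ takes the worst case over the shapes of the laws $P_i$. An accurate
system, however, has errors that are usually zero or small. Suppose that $\Delta$ has
$\gamma\ge1$ nonzero entries and that $\Dm\le v\le1$. Let $\mathcal R(\Delta,v)$ be the set
of laws for which there are distinct streams $i_1,\dots,i_\gamma$ with
\[
\Delta_{(j)}\le|\bE Z_{i_j,1}|\le v
\quad\text{and}\quad
\bE Z_{i_j,1}^2\le v\qquad(j\in[\gamma]).
\]
The other streams are arbitrary. Both upper bounds hold if, for example, the stream is
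nonzero with probability at most $v$.

For $j\ge2$, cut every stream into blocks of length $2^{j-1}$. Within a block, add the
observations until the absolute partial sum is at least $3$ or the block ends, and divide
the result by $4$. This produces independent i.i.d.\ streams $Y^{(j)}$ with values in
$[-1,1]$. Put $Y^{(1)}=Z$ and
\[
W_t^\block=\sum_{j\ge1}\omega(j)\,W^\hist_{\lfloor t/2^{j-1}\rfloor}\bigl(Y^{(j)}\bigr).
\]
The test $\phi^\block$ rejects once $W_t^\block\ge1/\alpha$.

\begin{theorem}[Stopping time of $\phi^\block$]\label{thm:block}
The test $\phi^\block$ has level $\alpha$ and satisfies \eqref{eq:main} and \eqref{eq:cons}.
For every $\Delta\ne0$, $v\in[\Dm,1]$ and $P\in\mathcal R(\Delta,v)$, it also satisfies
\[
\bE_P[\tau]\le C\Bigl(1+v\,U_\Delta(\Lambda_\Delta)+\sqrt{U_\Delta(\Lambda_\Delta)}\Bigr).
\]
Conversely, if $\gamma\le k/16$, then every level-$\alpha$ test satisfies
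\[
\sup_{P\in\mathcal R(\Delta,v)}\bE_P[\tau]\ge
c\Bigl(1+v\,U_\Delta(L)+\sqrt{U_\Delta(L)}\Bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:block}. The term $vU_\Delta$ is what one gets by dividing
the means by $\sqrt v$. The term $\sqrt{U_\Delta}$ arises because the null is
nonparametric: null streams with rare symmetric errors can mask streams with rarer
one-sided errors. For example, fix $\alpha$, and let $k/16$ streams have mean $\pm1/k$ with
$v=1/k$. Then $U_\Delta\asymp k^{3/2}$ and $vU_\Delta\asymp k^{1/2}$, while the minimax time
is $k^{3/4}$ up to a factor $\cO((\ln\ln k)^{1/4})$.

\section{Conclusion}

The pooled information $J_\Delta$ determines how quickly a multi-stream audit can stop, for
any number of streams and any means. A histogram test attains this time to first order at
a necessary iterated-logarithm cost, and its blocked version also adapts to rare errors.
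These results are theoretical. We have not optimized the constants or the exponent $1/10$,
and we make no claim about performance at moderate sample sizes. Dependent streams, and the
leading constant in Theorem~\ref{thm:block}, remain to be studied.

\appendix

\section{Proofs}

\paragraph{Setting, Notation, \& Definitions.}
Let $G$ be a finitely supported law on $[0,1]$. Let $Q^G$ be the law of a sequence of signs
that are i.i.d.\ with mean $\Theta$ given $\Theta$, where $\Theta$ is a fair sign times a draw
from $G$. The density of the first $t$ signs with respect to $P_0$ depends only on their
absolute sum $R$. It equals
\[
M^G(R)=\int\ell_\lambda(R)\,dG(\lambda),\qquad
\ell_\lambda(R)=(1-\lambda^2)^{t/2}\cosh(R\artanh\lambda),
\]
with $\ell_1(R)=2^{t-1}\mathbf 1[R=t]$. Put $h(y)=y\ln y-y+1$ and $I_t(G)=\bE_0h(M^G)$, which
is the relative entropy from $P_0$. Then $J_\Delta(t)=kI_t(G_\Delta)$, where $G_\Delta$ is the
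empirical law of the $|\Delta_i|$.

Let $\bar P_\Delta$ be the law of $k$ sign-valued streams whose mean vector is a uniformly
random signed permutation of $\Delta$. It is a mixture of members of $\cP(\Delta)$. Let
$K_\Delta(t)$ be the relative entropy of its first $t$ rounds from $P_0$. We interpolate $I$
and $K$ linearly in $t$. Finally, $u_*\ge4$ is a sufficiently large universal constant. The
lemmas used below are proved in Appendix~\ref{app:lemmas}, independently of the theorems.

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

\paragraph{Lower bound.}
Let $\tau$ have level $\alpha$, and write $T=T_\Delta(L)$. If $L\ge u_*$, apply
Lemma~\ref{lem:early}(b) with $u=L$ and $B=\{\tau\le t\}$. It gives
\[
\bE_{\bar P_\Delta}[\tau]\ge(t+1)\bar P_\Delta(\tau>t)\ge(1-CL^{-1/4})T .
\]
For any $L\ge\ln2$, take instead $t=\lfloor cT\rfloor$. Convexity and
Lemma~\ref{lem:early}(a) give $K_\Delta(t)\le cCL$. For small $c$,
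Lemma~\ref{lem:scalar}(c) gives $\bar P_\Delta(\tau\le t)\le3/4$, so
$\bE_{\bar P_\Delta}[\tau]\ge cT/4$. The two estimates together prove the lower bound.

\paragraph{Upper bound.}
Apply Lemma~\ref{lem:windows} with $u=L+u_*$, and reject at the time $\sigma$ defined there.
By Markov's inequality, the level is at most $\sum_{j\ge0}e^{-2^ju}\le2e^{-u}\le\alpha$. The
bound on $\bE_P[\sigma]$ and \eqref{eq:conc} finish the proof. \qed

\subsection{Proof of Proposition~\ref{prop:rate}}\label{app:rate}

Assume $\Delta_i=\Delta_{(i)}$, and write $U=U_\Delta(u)$.

\paragraph{Upper bound.}
Let $\bar X$ be the average of $t$ signs, and let $\bE_i$ denote expectation when their mean
is $\Delta_i$. Under $Q^{G_\Delta}$ put $\mu=\bE[\Theta\mid X_1,\dots,X_t]$.
Lemmas~\ref{lem:scalar} and~\ref{lem:var} give
\[
J_\Delta(2t)\ge t\bigl(J_\Delta(t+1)-J_\Delta(t)\bigr)=kt\,\bE\,\kl(\mu)\ge kt\,\bE\mu^2/2 .
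\]
By Cauchy--Schwarz, every odd function $g$ with $\sum_i\bE_ig(\bar X)^2>0$ therefore satisfies
\begin{equation}\label{eq:cs}
J_\Delta(2t)\ge\frac t2\cdot
\frac{\bigl(\sum_i\Delta_i\,\bE_ig(\bar X)\bigr)^2}{\sum_i\bE_ig(\bar X)^2}.
\end{equation}
Let $t=\lceil64U\rceil$, and let $r$ attain the minimum in $U$. It suffices to show that
$J_\Delta(2t)\ge u$.

If $r>\sqrt{ku}$, then $r\ln(1+\sqrt{ku}/r)\ge\sqrt{ku}\ln2$, so $y=t\Ds\ge32(u+\sqrt{ku})$.
With $g(x)=x$, \eqref{eq:cs} gives $J_\Delta(2t)\ge y^2/(2y+2k)\ge u$.

If $r\le\sqrt{ku}$, define $\beta>0$ by $t\beta^2=4\ln(1+\sqrt{ku}/r)$. Replace every
$\Delta_i<2\beta$ by zero. This does not increase $J_\Delta$, by Lemma~\ref{lem:compare}(a).
For the new vector,
\[
y=t\Ds\ge64u+48r\ln(1+\sqrt{ku}/r)\ge32(u+r).
\]
Take $g(x)=\operatorname{sign}(x)(|x|-\beta)_+$. For a nonzero coordinate,
$\bE_ig\ge\Delta_i-\beta\ge\Delta_i/2$ and $\bE_ig^2\le\Delta_i^2+1/t\le2\Delta_i^2$. For a zero
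coordinate, Hoeffding's inequality gives
\[
\bE_ig^2\le\int_0^\infty4x\,e^{-t(\beta^2+x^2)/2}\,dx=\frac4te^{-t\beta^2/2}\le\frac{4r^2}{tku}.
\]
Now \eqref{eq:cs} gives $J_\Delta(2t)\ge y^2/(16y+32r^2/u)\ge u$.

\paragraph{Lower bound.}
Let $t=\lfloor U/2\rfloor$. By \eqref{eq:conc} and $T_\Delta>1$, it suffices to show that
$J_\Delta(t)\le Cu$, and we may assume $t\ge1$. With $\theta_i=t\Delta_i^2$,
\begin{equation}\label{eq:budget}
\theta_1+\dots+\theta_r\le\tfrac12\bigl(u+r\ln(1+\sqrt{ku}/r)\bigr)\qquad(r\in[k]).
\end{equation}
If $u\ge k$, convexity of relative entropy gives
$J_\Delta(t)\le t\sum_i\kl(\Delta_i)\le\sum_i\theta_i\le u$. So assume $u<k$, and put
$n=\lceil u\rceil\le\min\{k,2u\}$ and $f_i=\ell_{\Delta_i}$. Then
$\bE_0f_i^2=\frac12\sum_\pm(1\pm\Delta_i^2)^t\le\cosh\theta_i$.

The function $\psi(x)=|x|\ln(1+|x|)$ is convex. It satisfies $\psi(2x)\le4\psi(x)$,
$\psi(x)\le x^2$, and $h(1+x)\le2\psi(x)$ for $x\ge-1$. Hence, with norms in $L^2(P_0)$,
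\begin{equation}\label{eq:split}
J_\Delta(t)\le4k\,\bE_0\psi\Bigl(\frac1k\sum_{i\le n}(f_i-1)\Bigr)
+\frac4k\Bigl(\sum_{i>n}\|f_i-1\|\Bigr)^2 .
\end{equation}
For $i>n$, \eqref{eq:budget} gives $\theta_i\le\frac12(1+\ln(1+\sqrt{ku}/i))$. If also
$i\le\sqrt{ku}$, then $\|f_i-1\|\le e^{\theta_i/2}\le C(\sqrt{ku}/i)^{1/4}$. If instead
$i>\sqrt{ku}$, then $\theta_i\le1$ and $\|f_i-1\|\le\theta_i$. Since
$\sum_i\theta_i\le\sqrt{ku}$, the norms sum to at most $C\sqrt{ku}$. The second term of
\eqref{eq:split} is thus at most $Cu$.

For the first term, use convexity of $\psi$ and then Jensen's inequality under the law
$f_i\,dP_0$:
\begin{align*}
k\,\bE_0\psi\Bigl(\frac1k\sum_{i\le n}(f_i-1)\Bigr)
&\le\sum_{i\le n}\bE_0\Bigl[|f_i-1|\ln\Bigl(1+\frac nk|f_i-1|\Bigr)\Bigr]
\le\sum_{i\le n}\Bigl[\ln2+\ln\Bigl(1+\frac nke^{\theta_i}\Bigr)\Bigr]\\
&\le2n\ln2+\sum_{i\le n}\bigl(\theta_i-\ln(k/n)\bigr)_+ .
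\end{align*}
Suppose the last sum has $r\ge1$ positive terms. By \eqref{eq:budget} and
$1+\sqrt{ku}/r\le2k/r$, it is at most $u+r\ln(2n/r)\le u+n$. So the first term is also at most
$Cu$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Level-$\alpha$ test.}
There are at most $m^4+1$ bins, so Lemma~\ref{lem:known}(a) shows that each $E_{s,n,m}$ is an
e-value. The weights sum to at most one. Hence $W_t^\hist$ increases to a limit whose null
mean is at most one, and Markov's inequality gives the level.

\paragraph{Expected stopping time.}
Apply Lemma~\ref{lem:windows} with $u=\Lambda+C_1\sqrt\Lambda$, where $C_1\ge u_*$ is a large
constant. Note that $\Lambda\ge1$. By \eqref{eq:conc}, the integer $r$ of that lemma satisfies
$2^r\le6T_\Delta(u)\le12uT_\Delta(L)$. Therefore $\ln(r+1)\le\Lambda-L+C\ln u$, and so
\[
\ln\frac1{\omega(r+1)}\le\Lambda-L+C\ln u,
\]
where $C$ does not depend on $C_1$. Since $\ln u\le\ln\Lambda+\ln(1+C_1)$, a large enough $C_1$
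gives
\[
\omega(r+1)\,e^u\ge6/\alpha .
\]
If window $0$ succeeds, its term in $W^\hist$ is at least $\omega(1)\omega(r+1)e^u\ge1/\alpha$.
Window $j\ge1$ starts at $s_{r+j}$, and its length $n_j$ has $e_{n_j}\le r+j+1$. The weights
decrease and satisfy $\omega(x+1)\ge\omega(x)/6$. So if this window succeeds, its term is at
least
\[
\omega(r+j+1)^2e^{2^ju}\ge36^{1-j}e^{(2^j-2)u}\alpha^{-2}\ge1/\alpha .
\]
Thus $\tau\le\sigma$. Lemma~\ref{lem:windows} and
$T_\Delta(u)\le(1+C_1\Lambda^{-1/2})T_\Delta(\Lambda)$ give \eqref{eq:main}. The bounds
\eqref{eq:cons} follow from \eqref{eq:conc}, Theorem~\ref{thm:oracle} and
Proposition~\ref{prop:rate}. \qed

\subsection{Proof of Theorem~\ref{thm:lil}}\label{app:lil}

We may assume $u\ge u_*$, since otherwise the claim is trivial for large $C$. For $j\in[N]$ put
$T_j=u^{2j}T_\Delta(u)$. The function $\rho\mapsto J_{\rho\Delta}(T_j)$ is continuous, vanishes
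at $0$, and is at least $u$ at $1$. Choose $\rho_j$ at which it equals $u$, so that
$T_{\rho_j\Delta}(u)=T_j$. Let $t_j\le T_j$ be the integer given by Lemma~\ref{lem:early}(b) for
$\rho_j\Delta$, and put $t_0=0$. The $t_j$ are increasing, so some $j\in[N]$ satisfies
\[
P_0(t_{j-1}<\tau\le t_j)\le\alpha/N=e^{-u}.
\]
Under $\bar P=\bar P_{\rho_j\Delta}$, this event has probability at most $Cu^{-1/4}$. Convexity
and Lemma~\ref{lem:early}(a) give
$K_{\rho_j\Delta}(t_{j-1})\le u^{-2}K_{\rho_j\Delta}(T_j)\le C/u$. By Pinsker's inequality,
$\bar P(\tau\le t_{j-1})\le\alpha+Cu^{-1/2}$. Therefore
\[
\bE_{\bar P}[\tau]\ge(1-\alpha-Cu^{-1/4})\,T_{\rho_j\Delta}(u),
\]
and some $P\in\cP(\rho_j\Delta)$ satisfies the same bound. Finally,
$T_{\rho_j\Delta}(L)\le T_j\le e^Nu^{2N}$ implies $\Lambda_{\rho_j\Delta}\le u+C\ln u$. By
\eqref{eq:conc}, replacing $u$ by $\max\{u,\Lambda_{\rho_j\Delta}\}$ inside $T_{\rho_j\Delta}$
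only changes $C$. \qed

\subsection{Proof of Theorem~\ref{thm:block}}\label{app:block}

\paragraph{Level-$\alpha$ test.}
Consider a block of length $n\ge2$ in a stream with mean $\mu$, and let $\nu\le n$ be the number
of terms that are added. Wald's identity gives $\bE Y=\mu\,\bE[\nu]/4$. So every $Y^{(j)}$
satisfies the null when $Z$ does, and $W^\block_t$ increases to a limit whose null mean is at
most one. Also $W^\block\ge W^\hist/2$, which gives \eqref{eq:main} and \eqref{eq:cons} with a
larger $C$.

\paragraph{Expected stopping time.}
Write $\Lambda=\Lambda_\Delta$ and $U=U_\Delta(\Lambda)$. Let $n=2^{j-1}$ be the largest power of
two not exceeding $\min\{1/v,1+\sqrt U\}$. Suppose $n\ge2$, and consider one of the $\gamma$
distinguished streams. Its drift over a block is at most $n|\mu|\le1$. By Kolmogorov's
inequality, its centered partial sums reach $2$ in absolute value with probability at most
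$nv/4\le1/4$. Hence $\bE\nu\ge3n/4$ and $|\bE Y|\ge n|\mu|/6$. The last inequality is trivial
for $n=1$. The mean vector $\Delta'$ of $Y^{(j)}$ therefore satisfies
\[
U_{\Delta'}(x)\le36\,U_\Delta(x)/n^2\qquad(x\ge1/2).
\]
Apply Theorem~\ref{thm:main} to $Y^{(j)}$ at level $\alpha\omega(j)$, and call its parameters
$L'$ and $\Lambda'$. Proposition~\ref{prop:rate} and \eqref{eq:conc} give
$n\le C\Lambda T_\Delta(L)$, so $L'\le L+C\ln(j+1)\le C\Lambda$. They also give
$T_{\Delta'}(L')\le CT_\Delta(L')\le C\Lambda T_\Delta(L)$, so $\Lambda'\le C\Lambda$. Hence
\[
\bE_P[\tau]\le Cn\,T_{\Delta'}(\Lambda)\le C(n+U/n)\le C(1+vU+\sqrt U).
\]

\paragraph{Lower bound.}
Now write $U=U_\Delta(L)$. Multiplying the data by $\sqrt v$ preserves the null and maps
$\cP(\Delta/\sqrt v)$ into $\mathcal R(\Delta,v)$. Theorem~\ref{thm:oracle} and
Proposition~\ref{prop:rate} thus give the lower bound $c(1+vU)$.

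It remains to prove the bound $c\sqrt U$ when $v\sqrt U\le1$. Let $t=\lfloor c_1\sqrt U\rfloor$
for a small constant $c_1\le1$. We may assume $t\ge2$. We have $t\Dm\le1$. Also
$L/(k\Dm^2)\le U\le1/\Dm^2$, so $L\le k$ and $U\le2\sqrt{kL}/\Ds$.

Give each stream an independent label, equal to each $i\in[\gamma]$ with probability $8/k$ and
to $0$ with the remaining probability, which is at least $1/2$. Let $\pi_p$ be the law on
$\{-1,0,1\}$ with mass $p/2$ at each of $\pm1$. We define two mixtures $F_0$ and $F_1$. In both,
a stream with label $0$ has law $\pi_{1/t}$. Under $F_0$, a stream with label $i\ge1$ has law
$\pi_{\Delta_{(i)}}$. Under $F_1$, it is an i.i.d.\ $\mathrm{Bernoulli}(\Delta_{(i)})$ sequence
multiplied by a single fair sign.

The law $F_0$ is a mixture of nulls. The law drawn under $F_1$ belongs to
$\mathcal R(\Delta,v)$ if, for each $i\le\gamma$, at least $i$ streams have labels in $[i]$. By
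the Chernoff bound, this fails with probability at most $\sum_{i\ge1}e^{-3i}<1/8$.

Compare the laws of one stream over $t$ rounds. They agree on sequences with at most one nonzero
entry. For $d\ge2$, there are at most $(2t)^d/d!$ sequences with $d$ nonzero entries. On each of
them the two probabilities differ by at most
$(8/k)\sum_i\Delta_{(i)}^d\le8\Ds t^{2-d}/k$, and the probability under $F_0$ is at least
$\frac12(2t)^{-d}(1-1/t)^t\ge(2t)^{-d}/8$. The streams are i.i.d.\ under both mixtures. Bounding
relative entropy by $\chi^2$-divergence, we find that the first $t$ rounds satisfy
\[
\KL(F_1\|F_0)\le Ck\,\frac{t^4\Ds^2}{k^2}\sum_{d\ge2}\frac{4^d}{d!}\le Cc_1^4L .
\]
For small $c_1$, Lemma~\ref{lem:scalar}(c) gives $F_1(\tau>t)\ge1/4$. Some
$P\in\mathcal R(\Delta,v)$ therefore has $P(\tau>t)\ge1/8$, and so
$\bE_P[\tau]\ge c_1\sqrt U/8$. \qed

\section{Useful Lemmas and Inequalities}\label{app:lemmas}

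\begin{lemma}[Known inequalities]\label{lem:known}\leavevmode
\begin{enumerate}
\item[(a)] \textup{\cite[Theorem I.3]{Agrawal}} Let $(N_b)$ be multinomial with $k$ trials and
$d$ cells of probabilities $q_b>0$. For $0\le x<1$,
$\bE\exp\bigl(x\sum_bN_b\ln\frac{N_b}{kq_b}\bigr)\le(1-x)^{-(d-1)}$.
\item[(b)] \textup{(Efron--Stein; \cite[Theorem 3.1]{BLM})} If $F$ and $F_j$ are
square-integrable functions of independent variables, and $F_j$ does not depend on the $j$th
variable, then $\Var F\le\sum_j\bE(F-F_j)^2$.
\item[(c)] \textup{(Log-Sobolev; \cite[Theorem 5.1]{BLM})} For $g:\{-1,1\}^n\to\mathbb R$, let
$\partial_jg=\frac12(g|_{x_j=1}-g|_{x_j=-1})$. Then
$\bE_0[g^2\ln(g^2/\bE_0g^2)]\le2\sum_j\bE_0(\partial_jg)^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Scalar inequalities]\label{lem:scalar}
For $p\in[0,1]$, put $\kappa(p)=h(1-p)$.
\begin{enumerate}
\item[(a)] $h(1+px)\ge\kappa(p)h(1+x)$ for $x\ge-1$. In particular,
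$\kl(px)\ge\kappa(p)\kl(x)$ for $|x|\le1$.
\item[(b)] For $|x|\le1$, we have $x^2/2\le\kl(x)\le x^2$ and
$\frac12\sum_\pm(1\pm x)\ln^2(1\pm x)\le2\,\kl(x)$.
\item[(c)] There is a universal $c_0>0$ such that $F_0(B)\le\alpha$ and $\KL(F_1\|F_0)\le c_0L$
imply $F_1(B)\le3/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $y\in[0,1]$ we have $h(1-y)=\sum_{d\ge2}y^d/(d(d-1))$. Thus $h(1-py)/h(1-y)$ is an
average of the numbers $p^d$, with weights that move to larger $d$ as $y$ grows. It is smallest
at $y=1$, where it equals $\kappa(p)$. For $x\ge0$, the formula
$h(1+x)=x^2\int_0^1\frac{1-z}{1+zx}\,dz$ gives $h(1+px)\ge p^2h(1+x)$, and $p^2\ge\kappa(p)$.
Finally, $\kl(x)=\frac12\sum_\pm h(1\pm x)$.

(b) The first claim follows from the power series. In the second, the right side minus the left
side is even and vanishes at $0$. Its derivative on $[0,1)$ is
$\frac12(\ln^2(1-x)-\ln^2(1+x))\ge0$.

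(c) If $F_1(B)>3/4$, data processing bounds $\KL(F_1\|F_0)$ below by the relative entropy of
$\mathrm{Bernoulli}(3/4)$ from $\mathrm{Bernoulli}(\alpha)$. The ratio of this quantity to $L$ is
positive and continuous on $(0,1/2]$, and it tends to $3/4$ as $\alpha\to0$.
\end{proof}

The next lemma bounds the fluctuations of a log-likelihood ratio by the slope of its mean. Both
the upper and the lower bounds rely on it.

\begin{lemma}[Convexity and variance]\label{lem:var}
Let $\Theta\in[-1,1]^d$ be finitely supported. Given $\Theta$, let $X_{i,j}$ be independent signs
with means $\Theta_i$. Let $\mathcal L_t$ be the density of the first $t$ rounds with respect to
$P_0$, and put $\Phi(t)=\bE\ln\mathcal L_t$. Then $\Phi$ is nondecreasing and convex, and
\[
\bE\Var(\ln\mathcal L_t\mid\Theta)\le2t\bigl(\Phi(t+1)-\Phi(t)\bigr).
\]
If $d=1$, the right side can be replaced by $2t(\Phi(t)-\Phi(t-1))$, and
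$\Phi(t)-\Phi(t-1)=\bE\,\kl(\bE[X_t\mid X_{<t}])$.
\end{lemma}

\begin{proof}
Write $H$ for Shannon entropy and $X_j$ for round $j$. We have
$\Phi(t+1)-\Phi(t)=d\ln2-H(X_{t+1}\mid X_{\le t})$. This is nonnegative. It is nondecreasing in
$t$ because the rounds are exchangeable and conditioning reduces entropy.

Let $\mu_{i,j}$ be the conditional mean of $X_{i,j}$ given the other entries of the first $t$
rounds. Then $\mathcal L_t$ is $1+\mu_{i,j}X_{i,j}$ times the density of those other entries.
Apply Efron--Stein conditionally on $\Theta$, average over $\Theta$, and use
Lemma~\ref{lem:scalar}(b):
\[
\bE\Var(\ln\mathcal L_t\mid\Theta)\le\sum_{i,j}\bE\ln^2(1+\mu_{i,j}X_{i,j})
\le2\sum_{i,j}\bE\,\kl(\mu_{i,j}).
\]
Here $\bE\,\kl(\mu_{i,j})=\ln2-H(X_{i,j}\mid\text{other entries})$. If $d=1$, this equals
$\Phi(t)-\Phi(t-1)$. In general, exchanging $X_{i,j}$ with $X_{i,t+1}$ and adding a conditioning
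variable bounds it by $\ln2-H(X_{i,t+1}\mid X_{\le t})$. By subadditivity of entropy, the sum of
these bounds over $i$ is at most $\Phi(t+1)-\Phi(t)$.
\end{proof}

\begin{lemma}[Comparing mean profiles]\label{lem:compare}\leavevmode
\begin{enumerate}
\item[(a)] The absolute sum of $t$ i.i.d.\ signs is stochastically increasing in their absolute
mean. If $G$ is stochastically larger than $G'$, then $I_t(G)\ge I_t(G')$.
\item[(b)] $I_t(pG+(1-p)\delta_0)\ge\kappa(p)I_t(G)$ for $p\in[0,1]$.
\item[(c)] $T_{\rho\Delta}(u)\le T_\Delta(u)/\kappa(\rho)$ for $\rho\in(0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $b\ge a\ge0$, the ratio $\cosh(bR)/\cosh(aR)$ is nondecreasing in $R\ge0$. This gives the
stochastic ordering. Since $M^{G'}$ is nondecreasing in $R$, Gibbs' inequality gives
$I_t(G)\ge\bE_{Q^G}\ln M^{G'}\ge\bE_{Q^{G'}}\ln M^{G'}=I_t(G')$.

(b) Apply Lemma~\ref{lem:scalar}(a) with $x=M^G-1$.

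(c) Pass each of the $t$ signs through one of two channels. The first flips the sign with
probability $(1-\rho)/2$. The second erases it with probability $1-\kappa(\rho)$. Consider the
relative entropy between the output laws under $Q^{G_\Delta}$ and under $P_0$. Apply the chain
rule with coordinate $j$ last, and let $\mu$ be the conditional mean of $X_j$ given the other
outputs. The only term that depends on the $j$th channel is $\bE\,\kl(\rho\mu)$ for flipping and
$\kappa(\rho)\bE\,\kl(\mu)$ for erasure. By Lemma~\ref{lem:scalar}(a), changing erasure to
flipping one coordinate at a time never decreases the relative entropy. Thus, with
$B\sim\mathrm{Bin}(t,\kappa(\rho))$,
\[
J_{\rho\Delta}(t)\ge\bE J_\Delta(B)\ge J_\Delta(\kappa(\rho)t).
\]
Convexity of $J_\Delta$ extends this inequality to real $t$, and the claim follows.
\end{proof}

\begin{lemma}[Permutation mixtures]\label{lem:perm}
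For all $k$, $\Delta$ and $t\ge0$, we have
$K_\Delta(t)\le J_\Delta(t)+C(1+J_\Delta(t))^{3/4}$.
\end{lemma}

\begin{proof}
The right side is concave in $J=J_\Delta(t)$, so we may assume that $t$ is an integer. We
construct a random mean vector that dominates $\Delta$ and has nearly independent coordinates. Put
\[
\epsilon=\tfrac14(1+J)^{-1/3},\qquad
r=\min\bigl\{k,\lceil4\epsilon^{-2}\ln(4/\epsilon^3)\rceil\bigr\}.
\]
Let $V_1,\dots,V_k$ be i.i.d.\ on $[k]$, with $k\Pr(V_1\le i)$ equal to $i$ for $i\le r$ and to
$\min\{(1+\epsilon)i,k\}$ for $i>r$. Let $B_1$ be the event that each of $1,\dots,r$ occurs
exactly once. Then
\[
\Pr(B_1)=\frac{k!\,(k-r)^{k-r}}{(k-r)!\,k^k}=\prod_{j=k-r+1}^k(1-1/j)^{j-1}\ge e^{-r}.
\]
Conditioning on $B_1$ does not change the law of $V_1$. Let $B\subset B_1$ be the event that, in
addition, at least $i$ of the $V_j$ are at most $i$, for every $i\in[k]$. Fix $i>r$. Given $B_1$,
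the number of $V_j$ in $(r,i]$ either equals $k-r$ surely or is binomial with mean
$(1+\epsilon)i-r$. The Chernoff bound gives
\[
\Pr(B^c\mid B_1)\le\sum_{r<i\le k}e^{-\epsilon^2i/4}\le\epsilon .
\]
Hence $\Pr(B)\ge e^{-r-1}$, and $(1-2\epsilon)\Pr(V_1\le i\mid B)\le i/k$ for all $i$. Let $G^+$
be the law of $\Delta_{(V_1)}$ given $B$. The last inequality shows that
$(1-2\epsilon)G^++2\epsilon\delta_0$ is stochastically smaller than $G_\Delta$. By
Lemma~\ref{lem:compare},
\[
kI_t(G^+)\le J/\kappa(1-2\epsilon)\le J\bigl(1+C\epsilon\ln(1/\epsilon)\bigr).
\]

Give stream $j$ the mean $\pm\Delta_{(V_j)}$, with independent fair signs. Let $P'$ be the law of
$t$ rounds of sign-valued data given $B$. The density $\mathcal L_t$ of $\bar P_\Delta$ is the
average of $\prod_i\ell_{\Delta_{(\pi(i))}}(R_i)$ over permutations $\pi$. It is symmetric and
nondecreasing in the $R_i$. On $B$, the $i$th largest absolute mean is at least $\Delta_{(i)}$ for
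every $i$. Lemma~\ref{lem:compare}(a) and Gibbs' inequality therefore give
\[
K_\Delta(t)\le\bE_{P'}\ln\mathcal L_t\le\KL(P'\|P_0)
=kI_t(G^+)+\KL\bigl(P'\,\big\|\,\textstyle\prod_jP'_j\bigr),
\]
where the $P_j'$ are the stream marginals of $P'$. Among product laws, the product of the
marginals minimizes the last term. Comparing with the law of the data without conditioning on
$B$, which is a product law, bounds that term by $\ln(1/\Pr(B))\le r+1$. Thus
$K_\Delta(t)\le J+C(1+J)^{2/3}\ln(2+J)$, which implies the claim.
\end{proof}

\begin{lemma}[Early rejection is unlikely]\label{lem:early}
Let $u\ge1/2$ and $T=T_\Delta(u)$.
\begin{enumerate}
\item[(a)] $K_\Delta(T)\le u+C_2u^{3/4}$ for a universal constant $C_2$.
\item[(b)] If $u\ge u_*$, there is an integer $t\le T$ with $t+1\ge(1-Cu^{-1/4})T$ and the
following property. If $B$ is determined by the first $t$ rounds and independent randomization,
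and $P_0(B)\le e^{-u}$, then $\bar P_\Delta(B)\le Cu^{-1/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:perm}. For (b), put $\epsilon=(C_2+2)u^{-1/4}$ and
$t=\lfloor(1-\epsilon)T\rfloor$. Convexity of $K_\Delta$ gives
\[
K_\Delta(t)\le(1-\epsilon)K_\Delta(T)\le u-2u^{3/4},\qquad
K_\Delta(t+1)-K_\Delta(t)\le\frac{K_\Delta(T)}{\epsilon T}.
\]
For the second inequality, note that its left side is the right derivative of $K_\Delta$ at
$(1-\epsilon)T$. Let $\mathcal L_t$ be the density of $\bar P_\Delta$. By symmetry,
$\ln\mathcal L_t$ has the same law under every signed permutation of $\Delta$. So
Lemma~\ref{lem:var} bounds its variance under $\bar P_\Delta$ by
$2K_\Delta(T)/\epsilon\le Cu^{5/4}$. A change of measure and Chebyshev's inequality give
\[
\bar P_\Delta(B)\le e^{u-u^{3/4}}P_0(B)+\bar P_\Delta(\ln\mathcal L_t>u-u^{3/4})
\le e^{-u^{3/4}}+Cu^{-1/4}. \qedhere
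\]
\end{proof}

We turn to the histogram. Call an integer $n\ge1$ \emph{regular} for $\Delta$ if
\[
n\bigl(J_\Delta(n)-J_\Delta(n-1)\bigr)\le J_\Delta(n)^{11/10}.
\]
At a regular time, $o(J_\Delta(n))$ bins retain almost all the information, whatever the value
of $k$.

\begin{lemma}[Binning]\label{lem:bin}
Let $n$ be regular for $\Delta'$. Suppose that $J=J_{\Delta'}(n)\ge2$ and that
$|\Delta_i'|\le\min\{|\Delta_i|,1-1/J\}$ for all $i$. Put $\eta=J^{-1/10}$ and
$m=\lceil\eta^{-2}\rceil$. For every $s$ and every $P\in\cP(\Delta)$,
\[
P\bigl(\mathsf G_{s,n,m}<(1-3\eta)J\bigr)\le C\eta .
\]
\end{lemma}

\begin{proof}
Let $Q=Q^{G_{\Delta'}}$, and let $M$ be the density of its first $n$ signs. As a function of
$R\ge0$, $M$ is positive, nondecreasing and log-convex. Let $\underline R$ be the smallest
attainable absolute sum in the bin of $R$, and put
\[
D=\ln M(R)-\ln M(\underline R)\ge0,\qquad\xi=1-e^{-D}.
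\]
The function $f(R)=M(\underline R)/(1-\bE_Q\xi)$ is constant on bins and has $\bE_0f=1$. Gibbs'
inequality gives $\mathsf G_{s,n,m}\ge\sum_i\ln f(R_i)$. The right side is symmetric and
nondecreasing in the $R_i$. By Lemma~\ref{lem:compare}(a), it suffices to bound its lower tail
when the means are $\Delta'$. In that case $\sum_i\bE\varphi(R_i)=k\bE_Q\varphi(R)$ for every
function $\varphi$. Since $-\ln(1-x)\ge x$,
\begin{equation}\label{eq:three}
\sum_i\ln f(R_i)\ge\sum_i\ln M(R_i)-\sum_i(\xi_i-\bE_Q\xi)-\sum_i(D_i-\xi_i).
\end{equation}

Let $\mu=\bE_Q[X_n\mid X_{<n}]$, so that $|\mu|\le1-1/J$. Then $M=M'\,(1+\mu X_n)$, where $M'$ is
the density of the first $n-1$ signs. By regularity and Lemma~\ref{lem:var},
\[
A:=kn\,\bE_Q\kl(\mu)\le J/\eta=\eta^{-11}.
\]
Let $O=\{R\ge m^3\sqrt n\}$ be the last bin.

\emph{Inner bins.} If $R<2$, then $D=0$. For $R\ge2$ put $a(R)=\ln M(R)-\ln M(R-2)$. Outside
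$O$, log-convexity gives $D\le a(R)\sqrt n/(2m)$. Given $R\ge2$, the sign $X_n$ agrees with the
sign of the sum with probability at least $1/2$. When it does,
\[
a(R)=\ln\frac{1+\mu X_n}{1-\mu X_n}\le2\artanh|\mu|\le2|\mu|\ln(2J).
\]
Hence $\bE_Q[a(R)^2;R\ge2]\le16\ln^2(2J)\,\bE_Q\kl(\mu)$, and
\begin{equation}\label{eq:inner}
k\,\bE_Q[D^2;O^c]\le4A\ln^2(2J)/m^2\le C\eta^2J .
\end{equation}

\emph{Last bin.} Suppose $O$ is nonempty, and let $R_0$ be its smallest attainable value. The
function $g=(\sqrt M-\sqrt{M(R_0)})_+$ on $\{-1,1\}^n$ is symmetric and vanishes outside $O$. It
satisfies
\[
(\partial_ng)^2\le(\partial_n\sqrt M)^2=\tfrac12M'\bigl(1-\sqrt{1-\mu^2}\bigr)\le M'\,\kl(\mu).
\]
Jensen's inequality and Lemma~\ref{lem:known}(c) give
\[
\bE_0[g^2]\ln\frac1{P_0(O)}\le\bE_0\Bigl[g^2\ln\frac{g^2}{\bE_0g^2}\Bigr]\le\frac{2A}k .
\]
By Hoeffding's inequality and $m\ge2$, we have $P_0(O)\le2e^{-m^6/2}\le e^{-m^6/4}$. Since
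$\xi\le2(1-e^{-D/2})$,
\begin{equation}\label{eq:outer}
k\,\bE_Q[\xi^2;O]\le4k\,\bE_0g^2\le32A/m^6\le32\eta .
\end{equation}

\emph{The three sums in \eqref{eq:three}.} The first has mean $J$. By Lemma~\ref{lem:var} with
$d=1$, its variance is at most $2A$. So it falls below $(1-\eta)J$ with probability at most
$2\eta^7$. The second has mean zero. By \eqref{eq:inner}, \eqref{eq:outer} and $\xi\le D$, its
variance is at most $k\bE_Q\xi^2\le C\eta^2J$. So it exceeds $\eta J$ with probability at most
$C/J$.

For the third, \eqref{eq:outer} shows that with probability at least $1-128\eta$, every stream in
$O$ has $\xi_i\le1/2$. For such a stream, $D_i-\xi_i\le\xi_i^2$. For every other stream,
$D_i-\xi_i\le D_i^2/2$. On this event the third sum is thus bounded by a nonnegative variable of
mean at most $C\eta^2J$. By Markov's inequality, it exceeds $\eta J$ with probability at most
$C\eta$.
\end{proof}

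\begin{lemma}[Regular times are nearby]\label{lem:regular}
For $\Delta\ne0$ and $u\ge1$, there is a regular time $n$ with
\[
J_\Delta(n)\ge u,\qquad a_n\le3J_\Delta(n)^{1/10},\qquad n\le(1+Cu^{-1/10})T_\Delta(u)+1 .
\]
\end{lemma}

\begin{proof}
For $x\ge1$ and $\eta\in(0,1]$, there is an integer $\mathrm{up}(x,\eta)$ in
$[x,\max\{x+1,(1+\eta)x\}]$ whose odd part is at most $3/\eta$. If $x\le2/\eta$, take
$\lceil x\rceil$. Otherwise take $2^d\lceil x/2^d\rceil$, where the integer $d$ satisfies
$1/\eta<x/2^d\le2/\eta$.

Write $J=J_\Delta$ and $\eta_j=(2^ju)^{-1/10}$. Start with $n_0=\mathrm{up}(T_\Delta(u),\eta_0)$,
so that $J(n_0)\ge u$. Suppose that $J(n_j)\ge2^ju$ and that $n_j$ is not regular. Then
$n_j>J(n_j)^{1/10}\ge1/\eta_j$, and convexity gives
\[
J\bigl((1+\eta_j)n_j\bigr)\ge J(n_j)+\eta_jJ(n_j)^{11/10}\ge2J(n_j).
\]
Set $n_{j+1}=\mathrm{up}((1+\eta_j)n_j,\eta_j)$. Then $J(n_{j+1})\ge2^{j+1}u$ and
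$n_{j+1}\le(1+\eta_j)^2n_j$. Every $n_j$ satisfies the three displayed conditions, because
$\prod_j(1+\eta_j)^2\le1+Cu^{-1/10}$ and $T_\Delta(u)>1$. In particular, the values $J(n_j)$ are
bounded. So the construction stops at a regular time.
\end{proof}

\begin{lemma}[Successful windows]\label{lem:windows}
Let $\Delta\ne0$ and $u\ge u_*$, and let $r$ be the least integer with $2^r\ge3T_\Delta(u)$. There
are positive integers $n_j\le2^{r+j}$ and $m_j\le kn_j$, for $j\ge0$, with the following property.
Let window $j$ have length $n_j$ and start at $b_j$, where $b_0=0$ and $b_j=2^{r+j}$ for $j\ge1$.
Say that it succeeds if $\omega(a_{n_j})\omega(m_j)E_{b_j,n_j,m_j}\ge e^{2^ju}$. Then the end
$\sigma$ of the first successful window satisfies
\[
\bE_P[\sigma]\le(1+Cu^{-1/10})T_\Delta(u)+1\qquad\text{for all }P\in\cP(\Delta).
\]
\end{lemma}

\begin{proof}
We first treat one window. For large $w$, put $\rho=1-1/w$. Apply Lemma~\ref{lem:regular} to
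$\rho\Delta$ and $w$ to obtain $n$, and let $J=J_{\rho\Delta}(n)\ge w$. Since
$\kappa(\rho)=1-(1+\ln w)/w$, Lemma~\ref{lem:compare}(c) gives
$n\le(1+Cw^{-1/10})T_\Delta(w)+1$.

Lemma~\ref{lem:bin} applies with $\Delta'=\rho\Delta$, and its resolution satisfies $m\le kn$
because $J\le kn$. By that lemma and Markov's inequality, with probability at least
$1-Cw^{-1/10}$ the data satisfy $P(\mathsf G_{s,n,m}\ge(1-3\eta)J\mid Z)\ge1/2$. For such data,
\[
\ln\bigl(\omega(a_n)\omega(m)E_{s,n,m}\bigr)
\ge(1-1/m)(1-3\eta)J-m^4\ln m-C\ln J\ge J-C_3J^{9/10}.
\]
The right side is increasing for large $J$. Given $x\ge u_*$, take $w=x+2C_3x^{9/10}$, so that the
right side is at least $x$. By \eqref{eq:conc}, we obtain $n=n(x)$ and $m=m(x)$ such that, for
every $s$,
\[
n\le(1+Cx^{-1/10})T_\Delta(x)+1,\qquad
P\bigl(\omega(a_n)\omega(m)E_{s,n,m}<e^x\bigr)\le Cx^{-1/10}.
\]
We take $u_*$ large enough that $Cu_*^{-1/10}\le1/4$ here.

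Now put $n_j=n(2^ju)$ and $m_j=m(2^ju)$. Then $n_j\le3T_\Delta(2^ju)\le2^{r+j}$, so the windows
are disjoint and their successes are independent. Window $0$ fails with probability at most
$Cu^{-1/10}$, and every other window fails with probability at most $1/4$. Therefore
\[
\bE_P[\sigma]\le n_0+Cu^{-1/10}\sum_{j\ge1}4^{-(j-1)}\,2^{r+j+1}.
\]
The sum equals $2^{r+3}\le48T_\Delta(u)$, which proves the lemma.
\end{proof}

\end{document}
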